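# Smoothed Dual Descent for Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type dual methods for network flow converge quadratically near the optimum, and their worst-case cost is spent getting there. Suppose that the dual Hessian is $L$-Lipschitz, that its inverse is bounded by $M$, and that the initial distance to the optimum is $R$. The best known bound in these parameters is $\tilde O((MLR)^{2/7})$ linear systems, and the exponent $2/7$ is optimal for black-box second order methods. This paper uses the network structure to go below it. On every network of bounded arboricity, which includes planar and bounded degree networks, $\tilde O(1+(MLR)^{1/4})$ Laplacian systems lead from any starting point to quadratic convergence, with no error floor. On arbitrary networks $\tilde O(1+(MLR_\infty)^{1/3})$ systems suffice, where $R_\infty$ is the largest initial error at a single node. The method smooths each edge over a width that adapts to its curvature. A planar example separates it from accelerated dual descent and from the optimal black-box methods.

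## I. Introduction

The dual of a network flow problem with separable convex costs has a weighted Laplacian as its Hessian. Newton directions can therefore be approximated by passing messages along the edges. Zargham, Ribeiro, Ozdaglar and Jadbabaie [1] built accelerated dual descent (ADD) on this observation. Let $g_k$ be the dual gradient, $L$ the Lipschitz constant of the dual Hessian, and $M$ a bound on its inverse. Their main result says that once $\|g_k\|\le 1/(2M^2L)$, the gradient decays doubly exponentially, down to a floor set by the error in the directions. Their line search reaches this region in $O(M^2L\|g_0\|)$ iterations. Later work made each direction cheaper to compute [2]–[4], and the floor can be removed by the usual inexact Newton rule [5]. The remaining question is how many directions are needed.

The best answer in terms of $L$ and $M$ comes from general convex optimization. Let $R\le M\|g_0\|$ be the initial distance to a dual optimum. Arjevani, Shamir and Shiff [6] adapted the Monteiro–Svaiter method [7] to reach the quadratic region in $\tilde O((MLR)^{2/7})$ iterations; see also [8], [9]. They also proved that, when the Hessian is not bounded above, no deterministic method based on a second order oracle has a smaller exponent.

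We obtain a smaller exponent for network flow, under the hypotheses of [1] (Section II). If every set $S$ of nodes spans at most $a|S|$ edges, exact quadratic convergence begins after

$$\tilde O\Big(1+\min\big\{a^{1/8}(MLR)^{1/4},\ (MLR_\infty)^{1/3}\big\}\Big)$$

Laplacian systems. Here $R_\infty$ is the initial distance in the maximum norm, and $\tilde O$ hides powers of $\log(n(2+M^2L\|g_0\|))$ for a network with $n$ nodes. The method gradually smooths the edges, then moves the supplies, then removes the smoothing (Section III). A maximum principle bounds the cost of the first and last parts, with only logarithmic dependence on $n$. An energy estimate bounds the middle part (Section IV). The gain cannot come from a sharper analysis of the earlier methods, which need order $(MLR)^{2/7}$ iterations even on planar networks (Section V). Each system can be solved by local exchanges (Section VI).

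The closest structural result is the box-constrained Newton method of Cohen, Mądry, Tsipras and Vladu [10]. It treats diagonally dominant Hessians that are stable on maximum norm balls, and its iteration count is linear in the maximum norm radius. Liu, Sidford and Tu [11] follow a path in that norm for $M$-matrix scaling. We borrow several classical ideas: proximal iterations [12], smoothing by convolution [13], short-step path following [14], and Stampacchia's level set argument [15]. The new ingredient is the choice of smoothing width, which makes the maximum norm estimate and the energy estimate hold together. Interior point bounds [14], which grow polynomially with the network size, and sequential algorithms based on dynamic data structures [16] are not comparable with ours.

## II. The Network Optimization Problem

Let $A$ be the node-edge incidence matrix of a connected directed graph with $n\ge2$ nodes, and let the supplies $b$ satisfy $\mathbf 1'b=0$. Given convex edge costs $\phi_e$, the problem is

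$$\text{minimize }\sum_e\phi_e(x^e)\quad\text{subject to }Ax=b. \tag{1}$$

We assume that the conjugates $\psi_e(y)=\sup_x(xy-\phi_e(x))$ are finite and twice continuously differentiable. Put $x_e=\psi_e'$ and $w_e=\psi_e''\ge0$. The dual function is $q(\lambda)=\sum_e\psi_e((A'\lambda)_e)-b'\lambda$. Its gradient and Hessian are

$$g(\lambda)=Ax(A'\lambda)-b,\qquad H(\lambda)=A\,\mathrm{diag}(w(A'\lambda))A', \tag{2}$$

with $x$ and $w$ applied edge by edge. Thus $g(\lambda)\perp\mathbf 1$, and $g$ is unchanged when a constant vector is added to $\lambda$. We write $g_k=g(\lambda_k)$ and $H_k=H(\lambda_k)$.

Edges with the same endpoints can be merged by adding their dual terms, so we take the underlying graph to be simple. Fix $a\in[1,n]$ such that every node set $S$ spans at most $a|S|$ edges. The arboricity is a valid choice, and $a=3$ works for planar graphs. Norms without a subscript are Euclidean.

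**Assumption 1.** There are $L,M>0$ such that, for all $\lambda$ and $\bar\lambda$:

(a) $\|H(\lambda)-H(\bar\lambda)\|\le L\|\lambda-\bar\lambda\|$;

(b) $v'H(\lambda)v\ge\|v\|^2/M$ for all $v\perp\mathbf 1$.

This is the assumption of [1], with the inverse Hessian understood on $\mathbf 1^\perp$.

### A. Newton steps

A *Newton step* is the approximate solution of one system

$$Pd=r,\qquad P=\mu I+A\,\mathrm{diag}(c)A',\quad\mu>0,\ c\ge0, \tag{3}$$

whose data are computed locally. Write $\|v\|_P^2=v'Pv$. Unless a residual tolerance is specified, we require only

$$\|d-P^{-1}r\|_P\le\tfrac12\|P^{-1}r\|_P. \tag{4}$$

We count Newton steps. Scalar computations on a single edge, such as integration and root finding, need no communication and are treated as exact.

We use the maximum principle in the following form. If $\bar H$ is a weighted Laplacian and $\mu>0$, then $Q=\mu(\mu I+\bar H)^{-1}$ is symmetric and entrywise nonnegative, with unit row sums. Hence

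$$\|Qv\|_p\le\|v\|_p,\qquad1\le p\le\infty. \tag{5}$$

## III. Smoothed Newton's Method

### A. Outer iteration

Given any $\lambda_0$, let $\kappa=M^2L\|g_0\|$ and

$$J=2\lceil\log_2(2+\kappa)\rceil+2,\qquad\rho=\frac1{8JM^2L}.$$

For $j=0,\dots,J-1$, set $\mu_j=\max\{1/M,\,2^{-j}\sqrt{L\|g_0\|}\}$ and use the inner iteration below to find $\lambda_{j+1}$ with

$$\|g_{j+1}+\mu_j(\lambda_{j+1}-\lambda_j)\|\le\rho. \tag{6}$$

For $k\ge J$, stop if $g_k=0$. Otherwise take one Newton step $\lambda_{k+1}=\lambda_k+d_k$, where

$$\|(H_k+\mu_kI)d_k+g_k\|\le\tfrac18M^2L\|g_k\|^2,\qquad\mu_k=\tfrac18ML\|g_k\|. \tag{7}$$

### B. Inner iteration

Fix $j<J$ and write $z=\lambda_j$ and $\mu=\mu_j$. With $\lambda_{j+1}=z+\mu v/L$, condition (6) reads $\|F(v)\|\le\eta$, where

$$F(v)=v+\frac L{\mu^2}\,g\Big(z+\frac\mu Lv\Big),\qquad\eta=\frac{L\rho}{\mu^2}\le1 .$$

The Jacobian $\nabla F$ is $1$-Lipschitz and satisfies $\nabla F\succeq I$. Define

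$$\gamma=F(0),\qquad\varepsilon=\frac{\eta}{400(\sqrt n+\|\gamma\|)},\qquad\ell=\log\frac{2n(1+\|\gamma\|)}{\eta},$$

and the rescaled edge laws

$$f_e(y)=\frac L{\mu^2}\Big[x_e\Big((A'z)_e+\frac\mu Ly\Big)-x_e\big((A'z)_e\big)\Big]+\frac\varepsilon n\,y .$$

Then $f_e(0)=0$, $f_e'\ge\varepsilon/n$, and

$$F(v)=v+\gamma+Af(A'v)-\tfrac\varepsilon nAA'v. \tag{8}$$

*Smoothing.* Let $\xi$ have density $\frac12e^{-|\xi|}$, so that $\mathbb E\xi=0$, $\mathbb E|\xi|=1$ and $\mathbb E\xi^2=2$. Put $W_e(y,s)=\mathbb Ef_e'(y+s\xi)$. At smoothing level $T>0$, the *width* $s_e(y,T)$ is the solution of

$$s=T^2+\frac{T^3}{\sqrt{1+aW_e(y,s)}}. \tag{9}$$

The width is about $T^2$ where the edge is stiff and grows to $T^2+T^3$ where it is slack. With $s_e=s_e(y,T)$, define

$$\tilde f_e(y,T)=\mathbb Ef_e(y+s_e\xi),\qquad V_e(y,T)=W_e(y,s_e).$$

*Path.* Let $T_0=\varepsilon^{1/4}$. Let $T_1$ be the first of $1,2,4,\dots$ such that

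$$a\sum_{i:\,|\gamma^i|>T_1^3}(\gamma^i)^2\le T_1^8. \tag{10}$$

The numbers $n$, $1/\varepsilon$, $1/T_0$ and $T_1$ are all $e^{O(\ell)}$. We follow the zero of

$$F_{T,t}(v)=v+t\gamma+A\big[\tilde f(A'v,T)-\tilde f(0,T_0)\big] \tag{11}$$

as $(T,t)$ moves along three legs,

$$(T_0,0)\to(T_1,0)\to(T_1,1)\to(T_0,1).$$

The initial zero is $v=0$. Parametrize the path by $d\sigma=(1+1/T)|dT|+T_1\,dt$. Its length is $O(T_1+\ell)$. Place grid points $1/(C_1\ell^3)$ apart in $\sigma$, including the final point.

*Corrector.* On moving to a new grid point $(T,t)$ with current iterate $\hat v$, each edge computes

$$\hat y_e=(A'\hat v)_e,\qquad\hat s_e=s_e(\hat y_e,T),\qquad\hat V_e=V_e(\hat y_e,T).$$

It keeps $\tilde f_e(\cdot,T)$ on the *window* $|y-\hat y_e|\le\hat s_e/2$ and continues it by tangent lines outside. Let $\bar F$ be (11) with these continued laws in place of $\tilde f(\cdot,T)$ and with the same constant terms. Let $P=8(I+A\,\mathrm{diag}(\hat V)A')$. Starting from $\hat v$, perform $\lceil C_2\ell^2\rceil$ steps $v\leftarrow v-d$, where $d$ solves $Pd=\bar F(v)$ to accuracy (4). Here $C_1$ and $C_2$ are sufficiently large absolute constants.

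*Last step.* If $\hat v$ is the iterate at the end of the path, return $\hat v+d$, where $\|\nabla F(\hat v)d+F(\hat v)\|\le\eta/4$.

### C. Properties of the smoothing

Assumption 1(a) concerns the whole Hessian. The first lemma turns it into a bound on the edges that does not depend on the degrees.

**Lemma 1.** *Each $f_e'$ has a Lipschitz constant $L_e$ such that $\sum_{e\ni i}L_e\le2$ at every node $i$.*

**Proof.** Fix $i$ and orient its edges outward, reflecting the functions $w_e$ where necessary. Since the graph is simple, the differences $y_e=(A'\lambda)_e$ on these edges can be prescribed independently. Raising $\lambda^i$ by $r>0$ changes $H_{ii}$ by at most $Lr$. So the quotients $D_e(y)=(w_e(y+r)-w_e(y))/r$ satisfy

$$\sum_{e\ni i}\sup D_e\le L,\qquad\sum_{e\ni i}\inf D_e\ge-L.$$

As $w_e\ge0$ on the whole line, $\inf D_e\le0\le\sup D_e$. Therefore $\sum_{e\ni i}\sup|D_e|\le2L$. Along $r=2^{-k}$, the number $\sup|D_e|$ is nondecreasing in $k$, and by continuity its limit is the Lipschitz constant of $w_e$. Rescaling divides this constant by $L$. ∎

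**Lemma 2.** *Equation (9) has a unique solution, and $s_e$, $V_e$, $\tilde f_e$ are continuously differentiable in $(y,T)$. Put $\omega_e=\partial_y\tilde f_e$ and $u_e=(\partial_T\tilde f_e)/\omega_e$. There is $\Lambda$ with $1\le\Lambda=O(\ell)$ such that, for all $y$ and all $T\in[T_0,T_1]$:*

(a) $T^2\le s_e\le T^2+T^3$, $\ |\partial_ys_e|\le1$, *and* $0\le\partial_Ts_e\le6s_e/T$;

(b) $|\partial_y\log V_e|\le2/s_e$ *and* $|\partial_T\log V_e|\le6\Lambda/T$;

(c) $V_e/\Lambda\le\omega_e\le2V_e$;

(d) $|u_e|\le6\Lambda^2(T+T^2)$ *and* $\omega_eu_e^2\le576\Lambda^3T^4(L_e+1/a)$.

**Proof.** We drop the index $e$ except in $L_e$. Let $\tau=\mathbb E[f'(y+s\xi)|\xi|]/W$. Since $f'$ is positive and grows at most linearly, we may differentiate $W=\frac1{2s}\int f'(r)e^{-|r-y|/s}dr$ under the integral. This shows that $W$ is $C^1$, with

$$|\partial_y\log W|\le1/s,\qquad\partial_s\log W=(\tau-1)/s. \tag{12}$$

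The Lipschitz property gives $f'(y+s\xi)\le W+L_es(1+|\xi|)$. Hence, for every $r>0$,

$$\tau\le r+1+\frac{L_es}W\,\mathbb E\big[(|\xi|+\xi^2)\mathbf 1_{|\xi|>r}\big].$$

The expectation is $O(e^{-r/2})$. For $s\le2T_1^3$ we have $L_es/W\le4nT_1^3/\varepsilon=e^{O(\ell)}$. A suitable $r=O(\ell)$ therefore gives a uniform bound $1+\tau\le\Lambda=O(\ell)$ in this range.

Equation (9) says that $s>T^2$ and

$$\Phi:=2\log(s-T^2)+\log(1+aW)-6\log T=0.$$

With $\beta=aW/(1+aW)\in(0,1)$, (12) gives

$$\partial_s\Phi=\frac2{s-T^2}+\frac{\beta(\tau-1)}s\ge\frac1{s-T^2}+\frac{\beta\tau}s>0.$$

Also $\Phi\to-\infty$ as $s\downarrow T^2$, and $\Phi>0$ at $s=T^2+T^3$. So the root exists, is unique, and is $C^1$ by the implicit function theorem. From $|\partial_y\Phi|\le\beta/s$ and $-\partial_T\Phi=4T/(s-T^2)+6/T$ we obtain

$$|\partial_ys|\le\frac\beta{1+\beta\tau}\le\frac1{1+\tau},\qquad0\le\partial_Ts\le4T+\frac{6(s-T^2)}T\le\frac{6s}T. \tag{13}$$

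This proves (a). Part (b) follows from (12), (13) and the chain rule.

Let $X=\mathbb E[f'(y+s\xi)\xi]$, so that $|X|\le\tau V$. Then $\omega=V+X\partial_ys$, and (13) gives $V/(1+\tau)\le\omega\le2V$. This is (c).

Next, $\partial_T\tilde f=X\partial_Ts$, so $|u|\le6\Lambda^2s/T\le6\Lambda^2(T+T^2)$. Subtracting $f'(y)\mathbb E\xi=0$ from $X$ shows that also $|X|\le2L_es$. Therefore

$$\omega u^2=|\partial_T\tilde f|\,|u|\le36\Lambda^2T^{-2}\min\{\Lambda Vs^2,\ 2L_es^3\}.$$

If $s\le2T^2$, then $2L_es^3\le16L_eT^6$. Otherwise $Vs^2\le4V(s-T^2)^2\le4T^6/a$ by (9). Both cases give (d). ∎

## IV. Convergence Rate

Let $\lambda^*$ be any dual optimum. For $2\le p\le\infty$ define

$$K_p=ML\min\big\{\|\lambda_0-\lambda^*\|_p,\ M\|g_0\|_p\big\},\qquad\Gamma=\min_{2\le p\le\infty}\big(a^{1/p}K_p\big)^{p/(3p+2)},$$

where the term for $p=\infty$ is $K_\infty^{1/3}$. In particular,

$$\Gamma\le\min\big\{a^{1/8}K_2^{1/4},\ K_\infty^{1/3}\big\}.$$

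The following is our main result.

**Proposition 1.** *Let Assumption 1 hold, let $\lambda_0$ be arbitrary, and put $\ell_0=\log(n(2+M^2L\|g_0\|))$. The method of Section III computes $\lambda_J$ in*

$$O\big((\Gamma+\ell_0)\,\ell_0^6\big) \tag{14}$$

*Newton steps, with an absolute implied constant. Each later iterate takes one Newton step, and*

$$\|g_{J+m}\|\le\frac1{2^{2^m}M^2L}\qquad\text{for all }m\ge0. \tag{15}$$

Estimate (15) is that of [1, Proposition 2], without its error terms and without its hypothesis on the starting point. The main gain is in (14). For bounded $a$, it lowers the exponent from $1$ in [1] and $2/7$ in [6] to $1/4$. The method needs neither $p$ nor the distance to $\lambda^*$ as input.

Three lemmas precede the proof. The first bounds the effect of shifting all edge laws at once.

**Lemma 3.** *Let $c_e\ge0$ and $U>0$. Suppose that $|u_e|\le U$ for all $e$, and that $\sum_{e\subseteq S}c_eu_e^2\le U^2|S|$ for every node set $S$. Then the solution of*

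$$(I+A\,\mathrm{diag}(c)A')h=A\,\mathrm{diag}(c)u$$

*satisfies $\|h\|_\infty\le U(1+\log_2n)$.*

**Proof.** Let $N(r)$ be the number of nodes with $h^i>r$, and let $\delta=A'h$. For $r\ge0$ put $\zeta^i=\max\{h^i-r,0\}$. Then $(A'\zeta)_e=\theta_e\delta_e$ with $\theta_e\in[0,1]$. Multiplying the equation by $\zeta'$ gives

$$\|\zeta\|^2\le\zeta'h=\sum_e\theta_ec_e(u_e-\delta_e)\delta_e .$$

Each term is at most $c_eu_e^2/4$. It can be positive only if $h>r$ at some endpoint of $e$ and $|\delta_e|<U$. In that case $h>r-U$ at both endpoints. Hence

$$U^2N(r+U)\le\|\zeta\|^2\le\tfrac14U^2N(r-U).$$

Taking $r=0,2U,4U,\dots$ gives $N((2k-1)U)\le n4^{-k}$. This is less than $1$ for $k=\lfloor\log_4n\rfloor+1$. The same argument applies to $-h$. ∎

By Lemma 2(c), $F_{T,t}$ is the gradient of a strongly convex function, with Jacobian $Z=I+A\,\mathrm{diag}(\omega)A'\succeq I$. It therefore has a unique zero $v(\sigma)$, which is $C^1$ on each leg. The next lemma shows that every edge moves slowly compared with its own width. Dots denote derivatives in $\sigma$, and edge quantities are evaluated at $y=A'v(\sigma)$.

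**Lemma 4.** *Along the path, $|\dot y_e|/s_e$, $|\dot s_e|/s_e$ and $|\dot V_e|/V_e$ are $O(\ell^3)$ for every edge. Moreover, $\dot v'(I+A\,\mathrm{diag}(V)A')\dot v\le e^{O(\ell)}$.*

**Proof.** On the first and third legs, $h=dv/dT$ solves $Zh=-A\,\mathrm{diag}(\omega)u$. By Lemma 1 and the definition of $a$,

$$\sum_{e\subseteq S}(L_e+1/a)\le2|S|.$$

So, by Lemma 2(d), Lemma 3 applies with $c=\omega$ and $U=34\Lambda^2(T+T^2)$. Since $|\dot T|=T/(1+T)$ and $s_e\ge T^2$,

$$|\dot y_e|\le2\|h\|_\infty|\dot T|\le68\Lambda^2(1+\log_2n)T^2=O(\ell^3)s_e.$$

The Cauchy–Schwarz inequality also gives $h'Zh\le\sum_e\omega_eu_e^2\le nU^2$.

On the second leg, $T=T_1$ and $\dot v=-Z^{-1}\gamma/T$. Write $\gamma=\gamma_1+\gamma_2$, where $\gamma_2$ holds the entries larger than $T^3$ in magnitude, and put $h_i=Z^{-1}\gamma_i$. By (5),

$$|(A'h_1)_e|\le2T^3\le2Ts_e.$$

By (10), $h_2'Zh_2\le\|\gamma_2\|^2\le T^8/a$. So $\delta=(A'h_2)_e$ satisfies $\delta^2\le2\|h_2\|^2\le2T^8$ and $aV_e\delta^2\le a\Lambda\omega_e\delta^2\le\Lambda T^8$. Adding these and using (9),

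$$|\delta|\le\frac{\sqrt{3\Lambda}\,T^4}{\sqrt{1+aV_e}}\le\sqrt{3\Lambda}\,Ts_e.$$

Thus $|\dot y_e|\le(2+\sqrt{3\Lambda})s_e$. On this leg we also have $\dot v'Z\dot v\le\|\gamma\|^2$.

On all legs $|\dot T|\le T$, so the bounds on $\dot s_e$ and $\dot V_e$ follow from Lemma 2(a) and (b). The last claim follows from $I+A\,\mathrm{diag}(V)A'\preceq\Lambda Z$. ∎

**Lemma 5.** *The inner iteration takes $O((T_1+\ell)\ell^5)$ Newton steps and returns a point with $\|F\|\le\eta$.*

**Proof.** There are $O((T_1+\ell)\ell^3)$ grid points with $O(\ell^2)$ steps each, which gives the count.

Let $v_i$ be the exact zero at grid point $i$, and let $\|\cdot\|_{(i)}$ be the norm of $I+A\,\mathrm{diag}(V)A'$ evaluated there. We show by induction that the corrector ends within $\varepsilon$ of $v_i$ in this norm. The initial point is exact.

Suppose that $\|\hat v-v_{i-1}\|_{(i-1)}\le\varepsilon$. Let $y_e,s_e,V_e$ be the exact values at grid point $i$. By Lemma 4, for large $C_1$, the widths and the weights $V_e$ stay within a factor $2$ of these values between the two grid points. On the same segment each edge difference moves by at most $s_e/10$. Since $\varepsilon\le1/400$, we have $\varepsilon\le T_0^2/20\le s_e/20$. Therefore

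$$|\hat y_e-y_e|\le2\varepsilon+s_e/10\le s_e/5.$$

Lemma 2(a) gives $\hat s_e\ge4s_e/5$. So every $y_e$ lies in its window, and $\bar F(v_i)=0$.

On the window, $s_e(y,T)\ge\hat s_e-|y-\hat y_e|$. Integrating Lemma 2(b) shows that $V_e(y,T)$ stays within a factor $4$ of $\hat V_e$ there. By Lemma 2(c), the continued law has slope in $[\hat V_e/(4\Lambda),\,8\hat V_e]$ on the whole line. Hence $\bar F=\nabla\Psi$ for a function $\Psi$ that is minimized at $v_i$ and satisfies

$$P/(32\Lambda)\preceq\nabla^2\Psi\preceq P.$$

By (4), a corrector step gives

$$\Psi(v-d)-\Psi(v)\le\tfrac12\|d-P^{-1}\bar F(v)\|_P^2-\tfrac12\|\bar F(v)\|_{P^{-1}}^2\le-\tfrac38\|\bar F(v)\|_{P^{-1}}^2 .$$

Strong convexity gives $\Psi(v)-\Psi(v_i)\le16\Lambda\|\bar F(v)\|_{P^{-1}}^2$. Each step thus multiplies the gap by at most $1-3/(128\Lambda)$.

The initial gap is at most $\frac12\|\hat v-v_i\|_P^2$. The norms along the segment are within constant factors of $\|\cdot\|_P$. So the induction hypothesis and the last claim of Lemma 4 bound this gap by $e^{O(\ell)}$. On the other hand,

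$$\|v-v_i\|_{(i)}^2\le\|v-v_i\|_P^2\le64\Lambda\,(\Psi(v)-\Psi(v_i)).$$

Therefore $O(\Lambda\ell)=O(\ell^2)$ steps bring the error below $\varepsilon$, which completes the induction.

It remains to remove the residual smoothing. Let $\bar v$ be the zero of $F_{T_0,1}$ and $v^*$ the zero of $F$. Since $F_{T_0,1}(0)=\gamma$ and $Z\succeq I$, we have $\|\bar v\|\le\|\gamma\|$. Taylor's formula and $s_e\le2T_0^2$ give

$$|\tilde f_e(y,T_0)-f_e(y)|\le L_es_e^2\le4L_e\varepsilon .$$

Compare (8) with (11), using Lemma 1 and $\|AA'\|\le n$. This yields $\|F(\bar v)\|\le\varepsilon(16\sqrt n+\|\gamma\|)$. Since $\nabla F\succeq I$, the final iterate obeys

$$\|\hat v-v^*\|\le\varepsilon(1+16\sqrt n+\|\gamma\|)\le\eta/20.$$

As $\nabla F$ is $1$-Lipschitz, $\|F(\hat v)+\nabla F(\hat v)(v^*-\hat v)\|\le\frac12(\eta/20)^2$. The last step therefore satisfies $\|d-(v^*-\hat v)\|\le\eta/4+\frac12(\eta/20)^2$, and so $\|d\|\le\eta/2$. Finally,

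$$\|F(\hat v+d)\|\le\eta/4+\tfrac12\|d\|^2\le\eta. \qquad ∎$$

**Proof (Proposition 1).** Let $r_j$ be the vector inside the norm in (6), so that $\|r_j\|_p\le\rho$ for $p\ge2$. For any two points, $g(\lambda)-g(\bar\lambda)=\bar H(\lambda-\bar\lambda)$, where $\bar H$ is the average of $H$ on the segment between them. Apply this to the pairs $(\lambda_{j+1},\lambda^*)$ and $(\lambda_{j+1},\lambda_j)$. We get

$$\lambda_{j+1}-\lambda^*=Q_j(\lambda_j-\lambda^*+r_j/\mu_j),\qquad g_{j+1}=\tilde Q_jg_j+(I-\tilde Q_j)r_j, \tag{16}$$

where $Q_j$ and $\tilde Q_j$ have the form $\mu_j(\mu_jI+\bar H)^{-1}$. Put $R_p=\|\lambda_0-\lambda^*\|_p$. By (5) and $\|I-\tilde Q_j\|\le1$, for all $j\le J$,

$$\|\lambda_j-\lambda^*\|_p\le R_p+\frac1{8ML},\qquad\|g_j\|_p\le\|g_0\|_p+\frac1{8M^2L}. \tag{17}$$

*Cost.* At stage $j$ we have $\gamma=Lg_j/\mu_j^2$. For $j=0$, the choice of $\mu_0$ gives $\|\gamma\|_p\le1$. For $j\ge1$, the second bound in (17) gives $\|\gamma\|_p\le M^2L\|g_0\|_p+1$. The first bound, together with (6) and $\mu_{j-1}\le2\mu_j$, gives

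$$\|g_j\|_p\le2\mu_j\Big(2R_p+\frac1{4ML}\Big)+\rho,$$

so $\|\gamma\|_p\le4MLR_p+1$. In all cases $\|\gamma\|_p\le4K_p+1$.

For finite $p$, the left side of (10) is at most $a\|\gamma\|_p^pT_1^{-3(p-2)}$. So (10) holds as soon as $T_1^{3p+2}\ge a\|\gamma\|_p^p$. It also holds as soon as $T_1^3\ge\|\gamma\|_\infty$. If $K_p\ge1$, then $\|\gamma\|_p\le5K_p$, and hence $T_1=O((a^{1/p}K_p)^{p/(3p+2)})$. If $K_p<1$, then $\|\gamma\|_\infty\le5$ and $T_1\le2$. Thus $T_1=O(1+\Gamma)$.

Also $\|\gamma\|\le\kappa+1$ and $1/\eta=8J(M\mu_j)^2\le8J(1+\kappa)$, so $\ell=O(\ell_0)$. Summing Lemma 5 over the $J=O(\ell_0)$ stages proves (14).

*Entry into the quadratic region.* Let $J_0=J/2-1$. For $J_0\le j<J$ we have $\mu_j=1/M$. Since $g_j\perp\mathbf 1$, Assumption 1(b) and (16) give $\|g_{j+1}\|\le\frac12\|g_j\|+\rho$. There are $J_0+2$ such stages, so by (17),

$$M^2L\|g_J\|\le\frac{\kappa+1/8}{4(2+\kappa)}+\frac1{4J}\le\frac12 .$$

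*Quadratic convergence.* This is the standard argument of [5]. Let $k\ge J$ and suppose that $\theta=M^2L\|g_k\|\le1/2$. Replace $d_k$ by its projection $d$ onto $\mathbf 1^\perp$. This preserves (7) and does not change $g_{k+1}$. Then $\|d\|\le\frac{17}{16}M\|g_k\|$, and

$$\|g_{k+1}\|\le\tfrac\theta8\|g_k\|+\mu_k\|d\|+\tfrac L2\|d\|^2\le\Big(\tfrac18+\tfrac{17}{128}+\tfrac{289}{512}\Big)\theta\|g_k\|\le\theta\|g_k\|.$$

So $M^2L\|g_{k+1}\|\le\theta^2$, and (15) follows by induction. ∎

### A. Dual functions that are not strongly convex

Lemmas 1–5, the estimates (17) and the cost bound used only Assumption 1(a). In those arguments $M$ is just a parameter of the method. This gives a rate without Assumption 1(b).

**Proposition 2.** *Let Assumption 1(a) hold, let a dual optimum satisfy $\|\lambda_0-\lambda^*\|\le R$, and let $0<\delta\le LR^2$. Run the first $J$ stages with $M=3R/\delta$. They take $\tilde O(a^{1/8}(LR^2/\delta)^{1/4})$ Newton steps, and*

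$$\|g_J\|\le\delta,\qquad q(\lambda_J)-q(\lambda^*)\le2R\delta .$$

**Proof.** The count is (14) with $K_2\le3LR^2/\delta$. Since $1/(ML)\le R/3$, (17) gives $\|\lambda_j-\lambda^*\|\le25R/24$, and $\rho\le R/(24M)$. As $\mu_{J-1}=1/M$, (6) yields

$$\|g_J\|\le\frac{25R}{12M}+\rho\le\frac{3R}M=\delta .$$

Convexity gives $q(\lambda_J)-q(\lambda^*)\le\|g_J\|\,\|\lambda_J-\lambda^*\|\le2R\delta$. ∎

For bounded $a$, the dual error after $k$ Newton steps is thus of order $LR^3/k^4$, up to logarithms. The optimal black-box rate is $LR^3/k^{7/2}$ [6], [8], [9].

## V. Hessian-Based Methods

Let $\lambda_0,\lambda_1,\dots$ be the points at which a method evaluates $g$ or $H$. Call the method *Hessian-based* if $\lambda_{k+1}-\lambda_0$ always lies in the smallest subspace that contains $g_0,\dots,g_k$ and is invariant under $H_0,\dots,H_k$ and their diagonal parts. The class contains ADD-$N$ for every $N$, regularized and cubic Newton methods, and the accelerated methods of [6]–[9]. The next example adapts the cubic chain of [6] to a flow network.

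**Proposition 3.** *For every integer $\nu\ge1$ there is a planar instance with $M=1$, $L=12$, $\lambda_0=0$ and $K_2=O(\nu^{7/2})$ on which every Hessian-based method has $\|g_k\|>1$ for all $k\le\nu$. On the same instance, the method of Section III reaches the quadratic region in $\tilde O(\nu^{7/8})$ Newton steps.*

**Proof.** Take nodes $0,\pm1,\dots,\pm(\nu+1)$. Join $0$ to every other node with cost $x^2/2$. For $1\le i\le\nu$, join $i$ to $i+1$ and $-i$ to $-i-1$ with cost $\frac23|x|^{3/2}$, whose conjugate is $|y|^3/3$. Let $b^{\pm1}=\pm B$ with $B=5\nu^4$, and let the other supplies vanish. The star gives $M=1$. The two paths give the Lipschitz constant $8\sqrt2<12$.

Let $S_k$ be the space of vectors with $\lambda^{-i}=-\lambda^i$ that vanish for $|i|>k$. If $\lambda\in S_k$, then $g(\lambda)\in S_{k+1}$. The path edges beyond the nodes $\pm(k+1)$ then have $w_e=0$, so $H(\lambda)$ and its diagonal part preserve $S_{k+1}$. By induction, $\lambda_k\in S_k$.

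For $\lambda$ with $\lambda^0=0$, put $y_i=\lambda^i-\lambda^{i+1}$ and $\pi_i=y_i|y_i|$ for $1\le i\le\nu$. With $\pi_0=B$ and $\pi_{\nu+1}=0$,

$$g^i=\lambda^i+\pi_i-\pi_{i-1},\qquad1\le i\le\nu+1. \tag{18}$$

Suppose that $\lambda\in S_\nu$ and $\|g(\lambda)\|\le1$. Let $\Pi=\max_i|\pi_i|\ge5\nu^4$. Since $\lambda^{\nu+1}=0$, we have $|\lambda^i|\le\nu\sqrt\Pi$. Summing (18) from the far end of the path gives

$$\Pi\le\nu^2\sqrt\Pi+\nu+1\le(1/\sqrt5+2/5)\Pi<\Pi,$$

a contradiction. This proves the lower bound.

By symmetry and convexity there is an optimum $\lambda^*\in S_{\nu+1}$. At this point (18) gives

$$\sum_{i\ge1}\lambda^i=B,\qquad Y:=\sum_{i\ge1}(\lambda^i)^2+\sum_i|y_i|^3=B\lambda^1 .$$

By Hölder's inequality, $\lambda^1\le B/\nu+\sum_i|y_i|\le B/\nu+\nu^{2/3}Y^{1/3}$. Hence $Y=O(\nu^7)$ and $\|\lambda^*\|\le\sqrt{2Y}=O(\nu^{7/2})$. The last claim is Proposition 1 with $a=3$. ∎

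The path costs here satisfy the hypotheses of Section II, although they are not twice differentiable at zero as the costs in [1] are. Our method escapes the lower bound because its weights $V_e$ reflect the curvature of an edge at a distance from its current operating point.

## VI. Distributed Implementation

The weights and right-hand side of each Newton step are formed by exchanges between neighbors. Given $n$, $a$, $L$ and $M$, the only other network-wide operations are the sums in (10) and the gradient norms.

Each system (3) can be solved with the splitting of [1]. Write $P=D-B$, where $D$ is the diagonal part, and let

$$d^{(N)}=\sum_{i=0}^N(D^{-1}B)^iD^{-1}r.$$

This takes $N$ local exchanges, and its error is $(D^{-1}B)^{N+1}P^{-1}r$. The matrix $D^{-1}B$ is self-adjoint for $\|\cdot\|_P$, and $D\pm B\succeq\mu I$. So the relative error in that norm is at most $(1-\mu/\max_iD_{ii})^{N+1}$ on any graph, bipartite or not.

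Faster solvers also apply. System (3) is equivalent to the Laplacian system on two copies of the network, with twin nodes joined by weight $\mu/2$ and right-hand side $(r,-r)$. For polynomially bounded weights, [3, Theorem 1] solves a Laplacian system to relative energy error $\delta$ in $n^{o(1)}(\sqrt n+\mathrm{diam})\log(1/\delta)$ rounds, where $\mathrm{diam}$ is the hop diameter. With such a solver, the saving in Newton steps is also a saving in communication rounds over the methods of Section V.

## VII. Conclusion

Under the hypotheses of [1], exact quadratic convergence can be reached from any starting point in $\tilde O(1+\min\{a^{1/8}K_2^{1/4},K_\infty^{1/3}\})$ Newton steps. Up to logarithms, this improves on $K_2^{2/7}$ whenever $a\ll K_2^{2/7}$ or $K_\infty\ll K_2^{6/7}$. For dense networks on which neither condition holds, we obtain no improvement. The logarithmic factors have not been optimized, and we make no claim about practical speed. It remains open whether the factor $a^{1/8}$ can be removed and whether the exponent $1/4$ can be lowered.
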